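\documentclass{llncs}
\usepackage{amsmath,amsfonts}
\DeclareMathOperator{\OPT}{opt}
\newcommand{\eps}{\varepsilon}
\newcommand{\pb}{\textsc{Clever Shopper}}

\begin{document}

\title{The Clever Shopper Problem with Tolerant Shops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the \pb\ problem of Bulteau et al.\ (2018), a customer buys books from shops that grant a discount once a spending threshold is reached. The largest possible saving has no constant-factor approximation unless P${}={}$NP. We study what can be achieved, compared with this optimum, when each shop tolerates a shortfall of a fraction $\eps<1/e$ of its threshold plus the price of one book. We determine the best polynomial-time ratio up to an additive constant: $1/(2\eps)+1+\delta$ is achievable for every $\delta>0$ and arbitrary shop-dependent prices, whereas $1/(2\eps)-1/2$ is not, even for unit prices, unless P${}={}$NP. Without the extra book we obtain the ratio $1/\eps+1+\delta$. When single books and the stock common to any two shops are cheap relative to the thresholds, a randomised algorithm matches our lower bound. Finally, the optimal total cost can be matched in polynomial time if thresholds are divided by $6$, or by $2$ when each book has a fixed price, again up to one book. Dividing them by a constant below $e/(e-1)$ leaves the total cost inapproximable.
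\end{abstract}

\section{Introduction}

In the \textsc{Internet Shopping} problem of Blazewicz et al.~\cite{BKMUW}, a customer splits a shopping list among several shops so as to pay as little as possible. Later variants added discounts~\cite{BBKM}. Bulteau, Hermelin, Labarre and Vialette~\cite{BHLV} isolated a familiar kind of offer, a fixed discount that is granted once the amount spent in a shop reaches a threshold, and called the resulting problem \pb. Having observed that its total cost cannot be approximated, they turned to maximising the sum of the discounts when each book has the same price wherever it is sold. For this problem, \textsc{Max-Discount Clever Shopper}, they ruled out ratios below $2$, obtained the ratio $k$ when no shop sells more than $k$ books, and asked whether a constant ratio is possible.

A constant ratio is known when every shop sells every book~\cite{HS}. In general the answer is negative for a simple reason: if each threshold equals the value of the shop's whole stock, then the problem is \textsc{Set Packing}. This obstacle is fragile, however, since it relies on a single missing book cancelling a discount. We therefore ask how much can be saved efficiently when thresholds only have to be met approximately.

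The closest earlier work is by Davies, Guruswami and Ren~\cite{DGR}, who introduced a bicriteria version of \textsc{Set Packing}. They prove hardness for some pair of constants, and give an algorithm in which one guarantee is arbitrarily close to $1$ and the other is a positive constant. The case where \emph{all} thresholds can be reached is the \textsc{Santa Claus} problem~\cite{CCK}. There, Golovin~\cite{Gol} brings a fraction $1-1/k$ of the shops to a fraction $1/k$ of their thresholds.

We locate the best ratio for a tolerance of $\eps$ and one book in an interval of length $3/2$ around $1/(2\eps)$ (Theorem~\ref{thm:main}). Informally, when books are cheap, tolerating $1\%$ lets an efficient shopper secure about $2\%$ of the optimal saving, and no more. The algorithm handles the full \pb\ problem, in which reaching a threshold may require paying more than the lowest price. Its core is a rounding lemma with an optimal constant. That lemma makes the conflicts between shops symmetric by means of priorities, which we compute as the fixed point of a contraction. We also give an algorithm that needs no extra book, find the exact ratio for instances with small overlaps, and show that a constant tolerance and one book suffice to match the optimal total cost.

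We now fix the notation. There is a set $B$ of $n$ books, each sold somewhere, and a set $S$ of $m$ shops. Shop $s$ sells the books $B_s\subseteq B$ at prices $w_{sb}\in\mathbb N$, the largest of which is $\hat w_s$. It has a rational threshold $t_s>0$ and a rational discount $d_s>0$. Prices are \emph{fixed} if $w_{sb}$ does not depend on $s$. Let $\ell_b$ be the lowest price of book $b$, and call $c_{sb}=w_{sb}-\ell_b$ its \emph{surcharge} at $s$. Quantities extend to sets by summation, as in $w_s(A)$, $c_s(A)$ and $d(F)$.

A \emph{purchase} is a partition of $B$ into bundles $A_s\subseteq B_s$, together with a set $F$ of shops whose discounts are \emph{claimed}. Its \emph{cost} is $\sum_s w_s(A_s)-d(F)$. Its \emph{saving} is $\ell(B)$ minus its cost, that is,
\[
d(F)-\sum_{s\in S}c_s(A_s).
\]
For fixed prices, the saving is the sum of the claimed discounts. A purchase is
\begin{itemize}
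\item \emph{exact} if $w_s(A_s)\ge t_s$ for all $s\in F$;
\item \emph{$\eps$-tolerant} if $w_s(A_s)\ge(1-\eps)t_s$ for all $s\in F$;
\item \emph{$\eps$-tolerant up to one book} if $w_s(A_s)\ge(1-\eps)t_s-\hat w_s$ for all $s\in F$.
\end{itemize}
If $\hat w_s\le\eta t_s$ for all $s$, then the last condition implies $(\eps+\eta)$-tolerance. We write $\OPT$ for the largest saving of an \emph{exact} purchase. An algorithm has \emph{ratio} $r$ if it always saves at least $\OPT/r$.

\begin{theorem}\label{thm:main}
Let $0<\eps<1/e$, and consider polynomial-time algorithms that return purchases which are $\eps$-tolerant up to one book.
\begin{enumerate}
\item For every $\delta>0$, there is such an algorithm with ratio $\frac1{2\eps}+1+\delta$ on all instances of \pb.
\item Unless $\mathrm P=\mathrm{NP}$, there is none with ratio $\frac1{2\eps}-\frac12$, even for unit prices, equal thresholds and equal discounts.
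\end{enumerate}
\end{theorem}

The two parts follow from Propositions~\ref{prop:approx} and~\ref{prop:hard}, respectively.

\section{Hardness Results}

The function $(1-e^{-\lambda})/\lambda$ decreases from $1$ to $1-1/e$ on $(0,1]$. For $0<\eps<1/e$, we may thus define $\lambda=\lambda(\eps)\in(0,1)$ by
\[
\frac{1-e^{-\lambda}}{\lambda}=1-\eps .
\]
Taylor's formula gives $\eps\ge\lambda/2-\lambda^2/6$, whence
\begin{equation}\label{eq:lambda}
\frac1{2\eps}\le\frac1\lambda+\frac1{3-\lambda}<\frac1\lambda+\frac12 .
\end{equation}
Call an instance \emph{$\eta$-dispersed} if $\hat w_s\le\eta t_s$ and $w_s(B_s\cap B_u)\le\eta t_s$ for all distinct shops $s$ and $u$.

We use Feige's theorem on \textsc{Max $k$-Cover}~\cite{Fei} in the following form (see also~\cite{FLT,FV}). For every $\xi>0$, there is a constant $f\ge2$ for which the following task is NP-hard. The input is a set $U$, an integer $k$, and a family $\mathcal X$ of subsets of $U$ of size $|U|/k$, with each element in at most $f$ of them. One must distinguish \emph{yes-instances}, in which $k$ of the sets partition $U$, from instances in which any $k$ sets cover at most a fraction $1-1/e+\xi$ of $U$.

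\begin{proposition}\label{prop:hard}
Let $0<\eps<1/e$, $\eta>0$ and $0<r<1/\lambda(\eps)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves ratio $r$ with purchases that are $\eps$-tolerant up to one book. This holds even for $\eta$-dispersed instances with unit prices, equal thresholds and equal discounts. By~\eqref{eq:lambda}, it applies to $r=\frac1{2\eps}-\frac12$.
\end{proposition}

\begin{proof}[reduction from \textsc{Max $k$-Cover}]
Let $\beta=\min(1,1/r)>\lambda(\eps)$, so that $g=1-\eps-(1-e^{-\beta})/\beta$ is positive. Choose $0<\xi<e^{-1}-e^{-1-\beta g/4}$ and an integer $q\ge\max(1/\eta,2/g)$. Let $(U,\mathcal X,k)$ be an instance as above. We assume $k\ge4/(\beta g)$, since smaller values can be handled by brute force.

For each $x\in U$, number the sets containing $x$ with distinct integers from $\{1,\dots,f\}$. The books are the pairs $(x,\phi)$ with $x\in U$ and $\phi\in\{1,\dots,q\}^f$. There is a shop $(X,i)$ for each $X\in\mathcal X$ and $1\le i\le q$. It sells, at unit price, the books $(x,\phi)$ such that $x\in X$ and $\phi_h=i$, where $h$ is the number of $X$ at $x$. Each shop thus sells $t=q^{f-1}|U|/k\ge q$ books, and $n=kqt$. All thresholds and discounts equal $t$. Two shops have at most $t/q$ books in common, so the instance is $\eta$-dispersed.

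Suppose that $(U,\mathcal X,k)$ is a yes-instance. We show that an algorithm with ratio $r$ lets us find $k$ sets that cover more than a fraction $1-1/e+\xi$ of $U$, which distinguishes the two cases.

The $kq$ shops arising from a partition of $U$ partition the books. Hence $\OPT\ge kqt$, and the algorithm claims at least $\beta kq$ discounts. Keep $\lceil\beta kq\rceil=\mu kq$ of these shops, where $\beta\le\mu\le1$. Their bundles are disjoint, so the fraction of all books that they sell is at least
\[
\mu\Bigl(1-\eps-\frac1t\Bigr)\ge\mu\Bigl(\frac{1-e^{-\beta}}{\beta}+\frac g2\Bigr)\ge1-e^{-\mu}+\frac{\beta g}2 .
\]
Let $z_X$ be the proportion of the $q$ shops $(X,i)$ that we kept. Then $\sum_Xz_X=\mu k$, and the fraction of books sold by the kept shops is exactly
\[
\frac1{|U|}\sum_{x\in U}\Bigl(1-\prod_{X\ni x}(1-z_X)\Bigr).
\]
Pipage rounding~\cite{AS} finds in polynomial time at most $\lceil\mu k\rceil$ sets that cover at least this fraction of $U$. Add $k-\lceil\mu k\rceil$ further sets greedily. Since $U$ can be covered by $k$ sets, each addition covers at least a fraction $1/k$ of what remains. The uncovered fraction is then at most
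\[
\Bigl(e^{-\mu}-\frac{\beta g}2\Bigr)e^{-1+\mu+1/k}\le e^{-1}\Bigl(1-\frac{\beta g}2\Bigr)e^{\beta g/4}\le e^{-1-\beta g/4}<\frac1e-\xi ,
\]
as required.
\qed
\end{proof}

Exact purchases are $\eps$-tolerant for every $\eps$, so we recover the negative answer to the question of~\cite{BHLV}. Moreover, the yes-instances above have optimal cost $0$. Any multiplicative approximation of the cost must therefore claim at least $kq$ discounts, and the proof applies with $\beta=1$.

\begin{corollary}\label{cor:cost}
Assume $\mathrm P\ne\mathrm{NP}$. Then \textsc{Max-Discount Clever Shopper} has no constant-factor approximation. Furthermore, for any fixed $\eps<1/e$, the optimal cost cannot be approximated within any factor by purchases that are $\eps$-tolerant up to one book, even for unit prices.
\end{corollary}

\section{Approximations}

We first reduce \pb\ to a problem about sharing divisible books. A \emph{profile} consists of a set of shops with \emph{values} $v_s>0$, \emph{masses} $y_s\in(0,1]$, \emph{requests} $a_{sb}\in[0,1]$ and \emph{weights} $\omega_{sb}\ge0$. We require that $\omega_{sb}>0$ whenever $a_{sb}>0$, and that
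\begin{equation}\label{eq:profile}
\sum_b\omega_{sb}a_{sb}=1\ \text{ for every }s,\qquad\sum_sy_sa_{sb}\le1\ \text{ for every }b.
\end{equation}
We write $V=\sum_sy_sv_s$. An \emph{$\alpha$-sharing} is a set $F$ of shops, with numbers $0\le x_{sb}\le a_{sb}$ for $s\in F$, such that
\[
\sum_b\omega_{sb}x_{sb}\ge\alpha\ \text{ for every }s\in F,\qquad\sum_{s\in F}x_{sb}\le1\ \text{ for every }b.
\]
The rounding step in the next lemma is that of Shmoys and Tardos~\cite{ST}; see~\cite{RRW} for its use with lower bounds on the loads.

\begin{lemma}\label{lem:lp}
Given an instance of \pb, one can compute in polynomial time a profile on a subset of the shops with $V\ge\OPT$. Any $\alpha$-sharing $(F,x)$ of this profile can be turned in polynomial time into a purchase that is $(1-\alpha)$-tolerant up to one book and saves at least $v(F)$.
\end{lemma}

\begin{proof}
Consider the following linear program, in which $z_{sb}=0$ unless $s$ sells $b$ at a positive price:
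\begin{equation}\label{eq:lp}
\begin{gathered}
\max\ \sum_sd_sy_s-\sum_{s,b}c_{sb}z_{sb}\quad\text{subject to}\\
\sum_bw_{sb}z_{sb}=t_sy_s,\qquad\sum_sz_{sb}\le1,\qquad0\le z_{sb}\le y_s\le1 .
\end{gathered}
\end{equation}
Its value is at least $\OPT$: take the bundles of the claimed shops in an optimal exact purchase, and scale each of them down to its threshold. Given an optimal solution and a shop with $y_s>0$, set
\[
a_{sb}=z_{sb}/y_s,\qquad\omega_{sb}=w_{sb}/t_s,\qquad v_s=d_s-\sum_bc_{sb}a_{sb},
\]
with $\omega_{sb}=0$ for $b\notin B_s$. Discard the shops with $y_s=0$ or $v_s\le0$. What remains is a profile with $V\ge\OPT$.

Let $(F,x)$ be an $\alpha$-sharing. For each $s\in F$, lay out the quantities $x_{sb}$ by non-increasing price. Cut them into $\lfloor\sum_bx_{sb}\rfloor$ consecutive \emph{slots} of size $1$ and a remainder. This defines a fractional matching between slots and books that saturates all slots. Since the bipartite matching polytope is integral, we can compute a matching with support contained in this one that saturates all slots and has total surcharge at most $\sum_{s\in F}\sum_bc_{sb}x_{sb}$. Buy each matched book from the shop of its slot, buy the others at their lowest prices, and claim the discounts of $F$. As $x\le a$, the saving is at least $v(F)$.

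The book matched to a slot is worth at least as much as the fractional content of the next slot, or of the remainder. The shop therefore loses at most the first unit of its layout, which is worth at most $\hat w_s$. Hence at least $\sum_bw_{sb}x_{sb}-\hat w_s\ge\alpha t_s-\hat w_s$ is spent at $s$.
\qed
\end{proof}

The following lemma is the main step.

\begin{lemma}\label{lem:share}
Let $0<\eps\le1/2$ and $0<\delta\le1$. Given a profile, let $r=\frac1{2\eps}$ if all requests belong to $\{0,1\}$, and $r=\frac1{2\eps}+\max_sy_s$ otherwise. A $(1-\eps)$-sharing with $v(F)\ge V/(r+\delta)$ can be computed in time polynomial in the size of the profile, $1/\eps$ and $1/\delta$.
\end{lemma}

The factor $2$ comes from splitting a contested book, so that each contender bears about half of the loss. With fixed prices, the harm that two shops do to each other is symmetric, and one can argue as in Lov\'asz's theorem on colourings with few monochromatic neighbours~\cite{Lov}. With general prices the harm is asymmetric, and the directed version of that theorem needs about twice as many colours~\cite{GKP}. This would cancel the gain.

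We restore the symmetry by giving each shop a \emph{priority} $p_s>0$, and splitting a book between two shops in proportion to the numbers $p_s\omega_{sb}$. This is the two-player weighted Shapley rule, which is known to admit a potential~\cite{HM}. The remaining task is to choose priorities for which every local maximum of the potential has a large value.

Set $\gamma=\delta\eps^2/20$. For $\rho,\rho'>0$, let $H(\rho,\rho')=\rho\rho'/(\rho+\rho')$, and note that
\begin{equation}\label{eq:H}
H(\rho,\rho')\le\rho,\qquad H(\rho,\rho')\le\frac{\rho+\rho'}4,\qquad0\le\frac{\partial H}{\partial\rho}\le1 .
\end{equation}
For a vector $p$ of priorities and distinct shops $s$ and $u$, define
\begin{align*}
K_p(s,u)&=\sum_{b:\,a_{sb}a_{ub}>0}a_{sb}\,a_{ub}\,H(p_s\omega_{sb},\,p_u\omega_{ub}),\\
D_s(p)&=(\eps y_s+\gamma)\,p_s+\sum_{u\ne s}y_uK_p(s,u).
\end{align*}
Observe that $K_p(s,u)=K_p(u,s)$. Intuitively, $D_s(p)$ measures how much of the fractional solution is obstructed by selecting $s$. We want this to equal the value of $s$.

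\begin{lemma}\label{lem:fix}
Priorities $p$ with $\sum_s|D_s(p)-v_s|\le\gamma V$ can be computed in time polynomial in the size of the profile and $1/\gamma$.
\end{lemma}

\begin{proof}
Let $G(p)=p-(D(p)-v)/2$. By~\eqref{eq:profile} and~\eqref{eq:H}, we have $\sum_{u\ne s}y_uK_p(s,u)\le p_s$. Since $\eps y_s+\gamma\le1$, it follows that $0\le D_s(p)\le2p_s$. Hence $G$ maps the open positive orthant to itself.

We claim that $G$ is a contraction for the norm $\|p\|=\sum_sy_s|p_s|$. Let
\[
q_s=\sum_{u\ne s}y_u\frac{\partial K_p(s,u)}{\partial p_s}.
\]
Its terms are non-negative and $q_s\le1$, again by~\eqref{eq:profile} and~\eqref{eq:H}. Using the symmetry of $K_p$, we obtain
\[
\frac{\partial G_s}{\partial p_s}=1-\frac{\eps y_s+\gamma+q_s}2\ge0,\qquad
\sum_{u\ne s}y_u\Bigl|\frac{\partial G_u}{\partial p_s}\Bigr|=\frac{y_sq_s}2 .
\]
The terms in $q_s$ cancel, so that $\sum_uy_u|\partial G_u/\partial p_s|\le(1-\gamma/2)y_s$ for every $s$. The Jacobian of $G$ thus has operator norm at most $1-\gamma/2$. Since the orthant is convex, $\|G(p)-G(p')\|\le(1-\gamma/2)\|p-p'\|$.

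Let $y_{\min}=\min_sy_s$ and $\zeta=\gamma^2Vy_{\min}/(16m)$. Start from $p^0=v$, and obtain $p^{i+1}$ by rounding each coordinate of $G(p^i)$ up to a multiple of $\zeta$. The residuals $R_i=\|G(p^i)-p^i\|$ satisfy $R_0\le V/2$ and
\[
R_{i+1}\le\|G(p^{i+1})-G(p^i)\|+m\zeta\le(1-\gamma/2)R_i+2m\zeta .
\]
Hence $R_i\le(1-\gamma/2)^iV/2+4m\zeta/\gamma$. For $i=\lceil\frac2\gamma\ln\frac2{\gamma y_{\min}}\rceil$, this is at most $\gamma Vy_{\min}/2$, and then
\[
\sum_s|D_s(p^i)-v_s|\le2R_i/y_{\min}\le\gamma V .
\]
Coordinate $s$ grows by at most $v_s/2+\zeta$ per iteration, so all numbers have polynomial length.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:share}]
If $v_s\ge V$ for some $s$, we return $F=\{s\}$ with $x_{sb}=a_{sb}$. Otherwise, take $p$ from Lemma~\ref{lem:fix} and write $K(s,F)=\sum_{u\in F\setminus\{s\}}K_p(s,u)$. Starting from $F=\emptyset$, apply the following rules for as long as possible:
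\begin{itemize}
\item remove a shop $s\in F$ if $K(s,F)>\eps p_s$;
\item add a shop $s\notin F$ if $K(s,F)<\eps p_s-\gamma V/m$.
\end{itemize}

\noindent\emph{Running time.}
Consider the potential $\Phi(F)=\eps p(F)-\sum_{\{s,u\}\subseteq F}K_p(s,u)$. Each removal increases it, and each addition increases it by more than $\gamma V/m$. Since $\gamma p_s\le D_s(p)$, we always have $\Phi\le\eps(mV+\gamma V)/\gamma\le mV/\gamma$. There are thus at most $m^2/\gamma^2$ additions, and no more removals than additions.

\smallskip\noindent\emph{The sharing.}
For distinct $s,u\in F$ that both request $b$, let
\[
\theta^b_{su}=\frac{p_u\omega_{ub}}{p_s\omega_{sb}+p_u\omega_{ub}},
\]
so that $\theta^b_{su}+\theta^b_{us}=1$. Define
\[
x_{sb}=\max\Bigl(0,\ a_{sb}-\sum_{u\in F\setminus\{s\}}a_{sb}a_{ub}\theta^b_{su}\Bigr),
\]
where terms with $a_{sb}a_{ub}=0$ are omitted. Fix a book $b$ and let $Q=\{s\in F:x_{sb}>0\}$. By Bonferroni's inequality,
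\[
\sum_{s\in F}x_{sb}\le\sum_{s\in Q}a_{sb}-\sum_{\{s,u\}\subseteq Q}a_{sb}a_{ub}\le1-\prod_{s\in Q}(1-a_{sb})\le1 .
\]
Next, $p_s\omega_{sb}\theta^b_{su}=H(p_s\omega_{sb},p_u\omega_{ub})$. As no shop can be removed, every $s\in F$ satisfies
\[
\sum_b\omega_{sb}x_{sb}\ge1-K(s,F)/p_s\ge1-\eps .
\]
Hence $(F,x)$ is a $(1-\eps)$-sharing.

\smallskip\noindent\emph{The value.}
Let $P=\sum_sy_sp_s$. As no shop can be added,
\begin{equation}\label{eq:upper}
\begin{aligned}
\eps P&\le\sum_{u\in F}\eps y_up_u+\sum_{s\notin F}y_s\Bigl(K(s,F)+\frac{\gamma V}m\Bigr)\\
&\le\sum_{u\in F}D_u(p)+\gamma V\le v(F)+2\gamma V .
\end{aligned}
\end{equation}
To bound $P$ from below, we use the second inequality of~\eqref{eq:H} and then~\eqref{eq:profile}:
\begin{align*}
\sum_s\sum_{u\ne s}y_sy_uK_p(s,u)
&\le\frac12\sum_sy_sp_s\sum_b\omega_{sb}a_{sb}\sum_{u\ne s}y_ua_{ub}\\
&\le\frac12\sum_sy_sp_s\sum_b\omega_{sb}a_{sb}(1-y_sa_{sb}).
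\end{align*}
The last inner sum is at most $1$. When the requests belong to $\{0,1\}$ it equals $1-y_s$, and then $\eps y_s+(1-y_s)/2\le1/2$. In both cases,
\begin{equation}\label{eq:lower}
(1-\gamma)V\le\sum_sy_sD_s(p)\le(\eps r+\gamma)P\le(r+\delta/2)\,\eps P .
\end{equation}
Combining~\eqref{eq:upper} and~\eqref{eq:lower}, and using $r\ge1$, we get
\[
\frac{v(F)}V\ge\frac1{r+\delta/2}-3\gamma\ge\frac1{r+\delta}.
\]
The last step holds because $r+\delta\le3/(2\eps)$, so the two fractions on its sides differ by at least $2\delta\eps^2/9\ge3\gamma$.
\qed
\end{proof}

Lemmas~\ref{lem:lp} and~\ref{lem:share} together give the algorithm of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:approx}
For $0<\eps\le1/2$ and $0<\delta\le1$, ratio $\frac1{2\eps}+1+\delta$ can be achieved with purchases that are $\eps$-tolerant up to one book. The algorithm is deterministic and runs in time polynomial in the input size, $1/\eps$ and $1/\delta$.
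\end{proposition}

With unit prices and $t_s=|B_s|$, program~\eqref{eq:lp} forces all requests into $\{0,1\}$. The rounding of Lemma~\ref{lem:lp} gives $\lfloor\sum_bx_{sb}\rfloor$ books to shop $s$. This yields a bicriteria result for weighted \textsc{Set Packing}, with sets of arbitrary sizes.

\begin{corollary}\label{cor:packing}
Fix $0<\eps\le1/2$ and $\delta>0$. Given a weighted family of sets, one can select in polynomial time a subfamily whose weight is at least $2\eps-\delta$ times that of the best fractional packing, and choose $\lfloor(1-\eps)|X|\rfloor$ elements in each selected set $X$ so that no element is chosen twice.
\end{corollary}

\begin{remark}\label{rem:gap}
For every $\eps<1/2$, the constant $2\eps$ is best possible relative to the linear program. Let $m$ be large and $h=\lceil2\eps m\rceil+2$. The books are the $h$-subsets of $\{1,\dots,m\}$, and shop $i$ sells those containing $i$ at unit price. All thresholds are $t=\binom{m-1}{h-1}>2m$ and all discounts are $1$. Setting every mass to $1/h$ gives the value $m/h$, which tends to $1/(2\eps)$. Yet two shops together sell only $(2-\frac{h-1}{m-1})t<2(1-\eps)t-2$ books, so at most one discount can be claimed.
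\end{remark}

The extra book matters when single books are expensive. A simpler local search avoids it, at the cost of a factor of about $2$.

\begin{proposition}\label{prop:whole}
For all fixed $0<\eps<1$ and $0<\delta\le1$, ratio $\frac1\eps+1+\delta$ can be achieved in polynomial time with $\eps$-tolerant purchases.
\end{proposition}

\begin{proof}
In this proof, let $\gamma=\delta\eps^2/4$ and $\eps'=\eps-\gamma$. In each shop $s$, cap the prices at $t_s$ and round them down to multiples of $\gamma t_s/n$. Call $A\subseteq B_s$ \emph{admissible} if its rounded price is at least $(1-\gamma)t_s$. Every bundle that reaches the threshold is admissible. The knapsack dynamic program minimises any additive function over the admissible bundles in polynomial time.

Let $M$ be the maximum of $d_s-c_s(A)$ over all shops and admissible bundles. If there is no such bundle, or if $M\le0$, then $\OPT=0$ and we buy every book at its lowest price.

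Otherwise, we maintain a set $F$, initially empty, of shops with disjoint bundles $A_s$ and numbers $v_s>0$. Each book has a \emph{fee} $\pi_b\ge0$. Shops outside $F$ have $v_s=0$, and books outside the bundles have fee $0$. As long as some shop $s$ has an admissible bundle $A$ with
\begin{equation}\label{eq:move}
\eps'\bigl(d_s-c_s(A)\bigr)>\pi(A)+\eps'v_s+\eps'\gamma M/m,
\end{equation}
we proceed as follows.
\begin{enumerate}
\item Remove $s$ from $F$ if it is present, and take the books of $A$ away from their current bundles.
\item Insert $s$ with $A_s=A$ and $v_s=d_s-c_s(A)$. Set $\pi_b=v_sw_{sb}/w_s(A)$ for $b\in A$.
\item Remove every $u\in F$ with $\pi(A_u)<(1-\eps')v_u$.
\end{enumerate}
Consider $\Psi=\sum_{u\in F}(\pi(A_u)-(1-\eps')v_u)$. Since $\pi(A_u)\le v_u\le M$, we have $\Psi\le\eps'mM$. Step~1 lowers $\Psi$ by at most $\eps'v_s+\pi(A)$, step~2 raises it by $\eps'(d_s-c_s(A))$, and step~3 does not lower it. By~\eqref{eq:move}, there are at most $m^2/\gamma$ rounds.

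At the end, each $s\in F$ retains a fraction at least $1-\eps'$ of the price of an admissible bundle. Thus $w_s(A_s)\ge(1-\eps')(1-\gamma)t_s\ge(1-\eps)t_s$. Buying all other books at their lowest prices saves at least $v(F)$. We return the better of this purchase and the one-discount purchase that defines $M$. Its saving $Z$ is at least $\max(v(F),M)$.

Inequality~\eqref{eq:move} fails for the bundle of each claimed shop in an optimal exact purchase. These bundles are disjoint and $\pi(B)\le v(F)$, so summing gives
\[
\eps'\OPT\le(1+\eps')\,v(F)+\eps'\gamma M .
\]
Therefore $\OPT\le(1/\eps'+1+\gamma)Z\le(1/\eps+1+\delta)Z$.
\qed
\end{proof}

On dispersed instances, the bound of Proposition~\ref{prop:hard} is exact. To show this, we use the fair contention resolution lemma of Feige and Vondr\'ak~\cite{FV}. Suppose that agents ask for an item independently, with probabilities that sum to $Q>0$. Then there is a randomised rule for choosing one of those who ask, under which each agent, conditioned on asking, is chosen with probability at least $(1-e^{-Q})/Q$.

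\begin{proposition}\label{prop:dispersed}
For all $0<\eps<1/e$ and $\delta>0$, there are $\eta>0$ and a randomised polynomial-time algorithm that returns, on $\eta$-dispersed instances, an $\eps$-tolerant purchase with expected saving at least $(\lambda(\eps)-\delta)\OPT$.
\end{proposition}

\begin{proof}
Assume $\delta<\lambda(\eps)$. Let $\mu=\lambda(\eps)-\delta/2$ and $\alpha=(1-e^{-\mu})/\mu$, and write $\alpha=1-\eps+2g$ with $g>0$. Take the profile of Lemma~\ref{lem:lp}, and put each shop $s$ in a set $T$ independently with probability $\mu y_s$. By linear programming, choose $0\le x_{sb}\le a_{sb}$ with $\sum_{s\in T}x_{sb}\le1$ so as to minimise
\[
L=\sum_{s\in T}v_s\max\Bigl(0,\ \alpha-\sum_b\omega_{sb}x_{sb}\Bigr).
\]

We claim that $\mathbb E[L]\le\mu V\sqrt\eta$. Let each $s\in T$ ask for each book $b$ independently with probability $a_{sb}$. Over the choice of $T$ as well, the shops ask for $b$ independently, with probabilities that sum to at most $\mu$. Apply the above rule to every book, and let $x'_{sb}$ be the probability that $s$ obtains $b$, given $T$. Then $x'$ is a feasible choice for $x$.

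Condition on $s\in T$ and let $X=\sum_b\omega_{sb}x'_{sb}$, so that $\mathbb E[X]\ge\alpha$. Changing whether another shop $u$ belongs to $T$ changes $X$ by at most $I_u=\sum_b\omega_{sb}a_{sb}a_{ub}$. Dispersion gives $I_u\le\eta$, and~\eqref{eq:profile} gives $\sum_{u\ne s}y_uI_u\le1$. By the Efron--Stein inequality, $X$ has variance at most $\sum_{u\ne s}\mu y_uI_u^2\le\eta$. Hence $\mathbb E[\max(0,\alpha-X)]\le\sqrt\eta$, which proves the claim.

Let $F$ consist of the shops $s\in T$ with $\sum_b\omega_{sb}x_{sb}\ge\alpha-g$. Then $v(F)\ge v(T)-L/g$, and so $\mathbb E[v(F)]\ge\mu V(1-\sqrt\eta/g)$. Choose $\eta=(\delta g/2)^2\le g$. Lemma~\ref{lem:lp} turns $(F,x)$ into a purchase that spends at least $(\alpha-g-\eta)t_s\ge(1-\eps)t_s$ at each $s\in F$ and has the required expected saving.
\qed
\end{proof}

\section{Matching the Optimal Cost}

By Corollary~\ref{cor:cost}, the total cost remains inapproximable under any fixed tolerance below $1/e$. With a larger constant tolerance, no approximation is needed at all.

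\begin{proposition}\label{prop:six}
For arbitrary prices, one can compute in polynomial time a purchase that costs no more than the best exact purchase and spends at least $t_s/6-\hat w_s$ at every claimed shop $s$.
\end{proposition}

\begin{proof}
Take the profile of Lemma~\ref{lem:lp} and let $S_1=\{s:y_s\ge2/5\}$. On the remaining shops, define a second profile with the same values and with
\[
y'=\tfrac74y,\qquad a'=\tfrac47a,\qquad\omega'=\tfrac74\omega .
\]
Its masses are at most $7/10$. Apply Lemma~\ref{lem:share} to it with $\eps=1/2$ and $\delta=1/20$, so that $r+\delta\le7/4$. We obtain $(F,x')$ with $v(F)\ge\sum_{s\notin S_1}y_sv_s$ and $\sum_b\omega_{sb}x'_{sb}\ge2/7$ for $s\in F$.

Set $x_{sb}=\frac7{12}x'_{sb}$ for $s\in F$ and $x_{sb}=\frac5{12}y_sa_{sb}$ for $s\in S_1$. Since $\frac7{12}\cdot\frac27=\frac5{12}\cdot\frac25=\frac16$, this is a $\frac16$-sharing of the first profile. Its value $v(F\cup S_1)$ is at least $V\ge\OPT$, and Lemma~\ref{lem:lp} concludes the proof.
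\qed
\end{proof}

For fixed prices, a greedy algorithm gives a better constant.

\begin{proposition}\label{prop:two}
For fixed prices, one can compute in polynomial time a purchase that costs no more than the best exact purchase and spends at least $t_s/2-\hat w_s$ at every claimed shop $s$.
\end{proposition}

\begin{proof}
For $T\subseteq S$, let $\sigma(T)=w\bigl(\bigcup_{s\in T}B_s\bigr)-t(T)/2$. This function is submodular. Call a set of shops \emph{feasible} if $\sigma$ is non-negative on all of its subsets. By the max-flow min-cut theorem, this can be tested in polynomial time, and it means that the books can be split fractionally so that each of these shops receives $t_s/2$.

Consider the shops by non-increasing $d_s/t_s$, and add each one to $F$ if $F$ stays feasible. Round the final fractional assignment as in the proof of Lemma~\ref{lem:lp}. There are no surcharges, so it remains to prove $d(F)\ge d(O)$, where $O$ is the set of shops claimed by an optimal exact purchase. By summation by parts, it suffices to show $t(F\cap P)\ge t(O\cap P)$ for each prefix $P$ of the order.

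Each shop $s\in(O\cap P)\setminus F$ was rejected, so there is a set $T_s$ with $s\in T_s\subseteq(F\cap P)\cup\{s\}$ and $\sigma(T_s)<0$. Form the union $T$ of these sets one at a time. Each new set meets the previous union in a subset of $F$, on which $\sigma\ge0$. Submodularity thus gives $\sigma(T)\le0$. The bundles of the optimal purchase are disjoint, so
\[
t(T\cap O)\le w\Bigl(\bigcup_{s\in T}B_s\Bigr)\le t(T)/2 .
\]
It follows that
\[
t\bigl((O\cap P)\setminus F\bigr)\le t(T\cap O)\le t(T\setminus O)\le t\bigl((F\cap P)\setminus O\bigr),
\]
and adding $t(F\cap O\cap P)$ to both ends completes the proof.
\qed
\end{proof}

Removing the extra book from Proposition~\ref{prop:six}, with any constant in place of $6$, would give a polynomial-time constant-factor approximation for \textsc{Santa Claus}. Indeed, with large enough equal discounts, an optimal purchase claims them all whenever this is possible. The best polynomial-time ratio known for that problem is $(n+m)^{\delta}$, for any fixed $\delta>0$~\cite{CCK}.

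\section{Conclusion}

When shops tolerate a shortfall of a fraction $\eps<1/e$ and one book, the best polynomial-time ratio for the saving lies between $1/(2\eps)-1/2$ and $1/(2\eps)+1$, assuming $\mathrm P\ne\mathrm{NP}$. Shop-dependent prices, thresholds and discounts thus affect the ratio by at most an additive constant.

We have not closed the following gaps. Without the extra book, our bounds differ by a factor of about $2$ when single books are expensive. We do not know whether the ratio $1/\lambda(\eps)$ can be approached for all instances with cheap books; by Remark~\ref{rem:gap}, this would require more than program~\eqref{eq:lp}. Finally, the factor by which thresholds must be divided in order to match the optimal cost, up to one book, is only known to lie between $e/(e-1)$ and $2$ for fixed prices, and between $e/(e-1)$ and $6$ in general.

\begin{thebibliography}{99}

\bibitem{AS} A.~A. Ageev and M.~I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8(3), 2004.

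\bibitem{BBKM} J. Blazewicz, P. Bouvry, M.~Y. Kovalyov and J. Musial. Internet shopping with price sensitive discounts. \emph{4OR} 12(1), 2014.

\bibitem{BKMUW} J. Blazewicz, M.~Y. Kovalyov, J. Musial, A.~P. Urbanski and A. Wojciechowski. Internet shopping optimization problem. \emph{Int. J. Appl. Math. Comput. Sci.} 20(2), 2010.

\bibitem{BHLV} L. Bulteau, D. Hermelin, A. Labarre and S. Vialette. The Clever Shopper problem. arXiv:1802.07944, 2018.

\bibitem{CCK} D. Chakrabarty, J. Chuzhoy and S. Khanna. On allocating goods to maximize fairness. In \emph{FOCS}, 2009.

\bibitem{DGR} S. Davies, V. Guruswami and X. Ren. Scheduling problems with constrained rejections. arXiv:2511.00184, 2025.

\bibitem{Fei} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45(4), 1998.

\bibitem{FLT} U. Feige, L. Lov\'asz and P. Tetali. Approximating min sum set cover. \emph{Algorithmica} 40(4), 2004.

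\bibitem{FV} U. Feige and J. Vondr\'ak. The submodular welfare problem with demand queries. \emph{Theory of Computing} 6, 2010.

\bibitem{GKP} A. Gir\~ao, T. Kittipassorn and K. Popielarz. Generalized majority colourings of digraphs. \emph{Combin. Probab. Comput.} 26(6), 2017.

\bibitem{Gol} D. Golovin. Max-min fair allocation of indivisible goods. Technical Report CMU-CS-05-144, Carnegie Mellon University, 2005.

\bibitem{HM} S. Hart and A. Mas-Colell. Potential, value, and consistency. \emph{Econometrica} 57(3), 1989.

\bibitem{HS} M. Hellwig and A. Souza. Approximation algorithms for variable-sized and generalized bin covering. arXiv:1109.3544, 2011.

\bibitem{Lov} L. Lov\'asz. On decomposition of graphs. \emph{Studia Sci. Math. Hungar.} 1, 1966.

\bibitem{RRW} L. Rohwedder, A. Rouhani and L. Wennmann. Cost preserving dependent rounding for allocation problems. In \emph{ICALP}, 2025.

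\bibitem{ST} D.~B. Shmoys and \'E. Tardos. An approximation algorithm for the generalized assignment problem. \emph{Math. Program.} 62, 1993.

\end{thebibliography}

\end{document}
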